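# The generalized hyper Dirichlet prior on large contingency tables and the Ewens sampling formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Give a hierarchical loglinear model the Diaconis–Ylvisaker conjugate prior built on a uniform fictive table of total count $\alpha$. As $\alpha\to0$, the marginal probability of the data is of order $\alpha^k$, where $k$ is the dimension of the smallest face of the marginal polytope containing the data. We ask how $k$ is distributed under the prior itself when $\alpha$ is fixed and the number $n$ of variables grows, and more generally what a large table drawn from this prior looks like.

We show that, under weak conditions, the prior forgets the model and behaves like a Dirichlet process. If most two-way margins are asymptotically Dirichlet, then so are most $r$-way margins for every $r$. Any two observations are then either almost identical or almost uncorrelated, and their clusters follow the Ewens sampling formula. For a model whose interaction graph is random, for instance a sparse Ising model, this happens if and only if the mean degree tends to infinity.

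When the model contains all three-factor interactions, we show moreover that the ranked cell probabilities have a Poisson–Dirichlet limit, and that $k+1$ is asymptotically distributed as the number of blocks of an Ewens partition.

## 1 Introduction

Suppose that $N$ individuals are cross-classified by $n$ variables, each with $q\ge2$ levels, and that the cell probabilities obey a hierarchical loglinear model. The Diaconis–Ylvisaker [5] conjugate prior for the loglinear parameter is
$$I(m,\alpha)^{-1}\,e^{\alpha\langle\theta,m\rangle}L(\theta)^{-\alpha}\,d\theta. \tag{1.1}$$
It was studied by Massam, Liu and Dobra [14]. It extends the hyper Dirichlet of Dawid and Lauritzen [3] and is called the generalized hyper Dirichlet in [12]. We make the customary choice of hyperparameters, which corresponds to a fictive table with equal counts adding up to $\alpha$.

Letac and Massam [12] proved that, as $\alpha\to0$, the marginal probability of the data is equivalent to a constant times $\alpha^k$. Here $k$ is the dimension of the smallest face of the marginal polytope $\overline C$ containing the data. The Bayes factor $B_{1,2}$ between two models is therefore of order $\alpha^{k_1-k_2}$.

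The same power of $\alpha$ occurs in the Ewens sampling formula [6]. A sample of size $N$ from a Dirichlet process with a diffuse base measure of mass $\alpha$ has $k+1$ distinct values with probability
$$\frac{c(N,k+1)\,\alpha^k}{(\alpha+1)\cdots(\alpha+N-1)}, \tag{1.2}$$
where the $c(N,j)$ are the unsigned Stirling numbers of the first kind. For the saturated model the resemblance is easily explained. The polytope is a simplex, $k+1$ counts the nonempty cells, and (1.2) is the limiting law of $k$ by a theorem of Kingman [11]. The models used for large tables, however, have polynomially many parameters for $q^n$ cells, and their polytopes are far from being simplices. Our purpose is to find out how much of Kingman's theorem survives for them.

Much of it does. Our central result is the implication
$$\text{most two-way margins are asymptotically Dirichlet}\ \Longrightarrow\ \text{most $r$-way margins are, for every $r$.} \tag{1.3}$$
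When (1.3) applies, observation $N+1$ is a near copy of an earlier one with probability close to $N/(\alpha+N)$. Otherwise it agrees with each earlier observation at about $n/q$ variables, as pure noise would. This is the case for the Ising model on a random graph whose mean degree tends to infinity, however slowly. It is never the case for a model with $O(n)$ parameters. If all three-factor interactions are present, the near copies are exact copies and the law of $k$ converges to (1.2).

To our knowledge, no limit theorem of this kind was available for nondecomposable models. The moments of the cell probabilities are expressed in [14] as ratios of normalizing constants, which in general must be computed numerically. Later work has dealt with Gaussian approximation of the posterior [10] and with finding the face that contains a given data set [17]. It is classical that the Pólya urn rule for *all* functions characterizes the Dirichlet process [1, 13]. We only have this rule, approximately, for functions of two variables.

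Our way of using the rule comes from spin glass theory, where the Ghirlanda–Guerra identities [7] are applied to a limiting array of replicas in order to constrain its geometry; see Panchenko [15]. In [15] the identities are assumed for all functions of the overlap. Ours stop at degree two, and we make up for this with a rigidity property of two-valued random variables having linear regressions. Hardin [8] proved a result in a similar spirit for regressions on arbitrary linear combinations.

The paper proceeds as follows. Section 2 sets the notation and recalls the urn rule. In Section 3 we attach to each function a nonnegative defect, which controls the failure of the rule. Section 4 contains the main step, the rigidity result of Theorem 4.1. In Section 5 we prove (1.3) in Theorem 5.1 and give conditions on the interaction graph in Theorem 5.2. In Section 6 we return to $k$ and to the Bayes factor.

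## 2 Preliminaries

### 2.1 The notation

Let $V=\{1,\dots,n\}$ and let $I=\{0,\dots,q-1\}^V$ be the set of cells. A model is given by a family $\mathcal D$ of nonempty subsets of $V$ which contains the singletons and is closed under taking nonempty subsets. The two-element sets of $\mathcal D$ are the edges of its *interaction graph* $G$.

Let $\Omega_{\mathcal D}$ be the space spanned by the functions on $I$ which depend only on $i_D=(i_v)_{v\in D}$ for some $D\in\mathcal D$. As in [12], choose vectors $f_i\in\mathbb R^J$ such that each element of $\Omega_{\mathcal D}$ is uniquely of the form $i\mapsto c+\langle\theta,f_i\rangle$. The cell probabilities are
$$p(i)=e^{\langle\theta,f_i\rangle}/L(\theta),\qquad L(\theta)=\sum_{i\in I}e^{\langle\theta,f_i\rangle},$$
and $p_D$ is the $D$-marginal table. The convex hull of the $f_i$ is $\overline C$, with interior $C$. The hyperparameter $m\in C$ is the average of the $f_i$.

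For a function $\phi$ on $I$, we write $p(\phi)=\sum_ip(i)\phi(i)$ and we denote its uniform average by $\bar\phi$. If $d$ is the Hamming distance, the *overlap* of two cells is
$$R(i,i')=1-\frac q{q-1}\,\frac{d(i,i')}n\in[-1,1].$$
For fixed $i$, the function $R(i,\cdot)$ belongs to $\Omega_{\mathcal D}$. Under the uniform distribution it has mean $0$ and variance $1/(n(q-1))$.

We consider one model for each $n$. Unless otherwise stated, limits are taken as $n\to\infty$ with $q$, $\alpha$ and $N$ fixed. We put $\lambda=1/(1+\alpha)$.

### 2.2 The urn rule

Draw $\theta$ from (1.1) and then draw cells $X^1,X^2,\dots$ independently from $p$. The symbols $\mathbf P$ and $\mathbf E$ refer to this joint law. Let $\mathcal F_N=\sigma(X^1,\dots,X^N)$ and $R_{jl}=R(X^j,X^l)$.

The prior density is proportional to $\prod_ip(i)^{\alpha/|I|}$. A permutation of the levels of a variable acts on $\theta$ by a linear map of finite order, and so preserves the prior. Hence $X^1$ is uniform on $I$.

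The density is also proportional to $e^{-\alpha U}$, where $U(\theta)=\log L(\theta)-\langle\theta,m\rangle$. The gradient $p(f)-m$ of $U$ is bounded, and its Hessian $\mathrm{Cov}_p(f)$ is positive definite. Since $m\in C$, the function $U$ grows at least linearly, so our integrations by parts produce no boundary terms.

The posterior given $\mathcal F_N$ has the same form, with hyperparameters $\alpha+N$ and $(\alpha m+\sum_{l\le N}f_{X^l})/(\alpha+N)\in C$. The gradient of its density integrates to zero. This gives the identity of Diaconis and Ylvisaker [5]: for $\phi\in\Omega_{\mathcal D}$,
$$\mathbf E[\phi(X^{N+1})\mid\mathcal F_N]=\Lambda_N\phi,\qquad\text{where}\quad\Lambda_N\phi=\frac{\alpha\bar\phi+\sum_{l\le N}\phi(X^l)}{\alpha+N}. \tag{2.1}$$
We call (2.1) the *urn rule*. The function $\phi$ may depend on $X^1,\dots,X^N$. For example, $\phi=R(X^1,\cdot)$ gives $\mathbf ER_{12}=\lambda$.

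### 2.3 The Ewens partition

The following facts can be found in [16, Chapters 2 and 3]. The Ewens partition of the positive integers is built by letting $N+1$ join a given block of size $b$ with probability $b/(\alpha+N)$, and start a new block with probability $\alpha/(\alpha+N)$. Its restriction to $\{1,\dots,N\}$ has $k+1$ blocks with probability (1.2). The law of its ranked block frequencies is the Poisson–Dirichlet distribution $\mathrm{PD}(\alpha)$.

If the blocks receive independent uniform values in a finite set, the resulting sequence is the Pólya urn on that set. It obeys (2.1) for every $\phi$, and it is a sample from the symmetric Dirichlet distribution of total mass $\alpha$. On the set $\{0,\dots,q-1\}^r$ we denote this distribution by $\mathrm{Dir}_r$. It is the prior of the saturated model on $r$ variables.

**Definition 2.1.** We say that *most $r$-way margins are asymptotically Dirichlet* if, for every continuous function $\Phi$ on the simplex of $r$-way probability tables,
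$$\binom nr^{-1}\sum_{D\subset V,\ |D|=r}\Big|\mathbf E\,\Phi(p_D)-\int\Phi\,d\mathrm{Dir}_r\Big|\longrightarrow0 .$$

## 3 The defect of a function

### 3.1 A variance inequality

We use the Brascamp–Lieb inequality [2, Theorem 4.1]. Under a probability density proportional to $e^{-W}$, where $W$ is smooth with positive definite Hessian $W''$, every smooth bounded function $F$ satisfies
$$\mathrm{Var}\,F\le\mathbf E\langle\nabla F,(W'')^{-1}\nabla F\rangle.$$
The next lemma is a direct application. It bounds the second eigenvalue of the Gibbs sampler for $(\theta,X^1)$, whose spectrum is computed for classical univariate families in [4].

**Lemma 3.1.** *Under (1.1), with any $m\in C$ and $\alpha>0$, every function $\phi$ on $I$ satisfies*
$$\mathrm{Var}\,p(\phi)\le\frac{\mathrm{Var}\,\phi(X^1)}{1+\alpha},\qquad \mathrm{Var}\,\mathbf E[p(\phi)\mid X^1]\le\frac{\mathrm{Var}\,p(\phi)}{1+\alpha}.$$

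**Proof.** Take $W=\alpha U$ and $F=p(\phi)$, so that $\nabla F=\mathrm{Cov}_p(f,\phi)$. Then $\alpha\langle\nabla F,(W'')^{-1}\nabla F\rangle$ is the variance under $p$ of the orthogonal projection of $\phi$ on $\Omega_{\mathcal D}$ in $L^2(p)$. Hence
$$\alpha\,\mathrm{Var}\,p(\phi)\le\mathbf E\,\mathrm{Var}_p\phi=\mathrm{Var}\,\phi(X^1)-\mathrm{Var}\,p(\phi),$$
which is the first inequality.

Now let $h(X^1)=\mathbf E[p(\phi)\mid X^1]$. We have
$$\mathrm{Var}\,h(X^1)=\mathrm{Cov}(h(X^1),p(\phi))=\mathrm{Cov}(p(h),p(\phi)).$$
The second inequality follows from the Cauchy–Schwarz inequality and the first inequality applied to $h$. $\Box$

We return to the uniform fictive table and define the *defect* of $\phi$ by
$$\delta(\phi)=\mathrm{Var}\,\phi(X^1)-(1+\alpha)\,\mathrm{Var}\,p(\phi)\ \ge\ 0.$$
Since $\mathrm{Var}\,p(\phi)=\mathrm{Cov}(\phi(X^1),\phi(X^2))$, the urn rule shows that $\delta$ vanishes on $\Omega_{\mathcal D}$. The defect involves only two observations, but it controls the urn rule for every sample size.

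**Proposition 3.1.** *For every function $\phi$ on $I$ and every $N\ge0$,*
$$\mathbf E\big(\mathbf E[\phi(X^{N+1})\mid\mathcal F_N]-\Lambda_N\phi\big)^2\le\frac{N\delta(\phi)}{(\alpha+N)^2}\le\delta(\phi).$$

**Proof.** We may assume that $\bar\phi=0$. Let $\rho_N=\mathbf E\,\mathrm{Var}(p(\phi)\mid\mathcal F_N)$. The second inequality of Lemma 3.1, applied to the posterior, gives $\rho_N-\rho_{N+1}\le\rho_N/(\alpha+N+1)$. Therefore $\rho_N\ge\alpha\rho_0/(\alpha+N)$.

On the other hand, $\mathbf E\,\mathrm{Var}_p\phi=\delta(\phi)+\alpha\rho_0$. Conditioning on $\theta$, we get
$$\mathbf E\big(\Lambda_N\phi-p(\phi)\big)^2=\frac{N(\delta(\phi)+\alpha\rho_0)+\alpha^2\rho_0}{(\alpha+N)^2}=\frac{N\delta(\phi)}{(\alpha+N)^2}+\frac{\alpha\rho_0}{\alpha+N}.$$
By orthogonality, the quantity to be bounded equals this expression minus $\rho_N$. $\Box$

### 3.2 Defects and the moments of the overlap

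Let $1,\psi_1,\dots,\psi_{q-1}$ be an orthonormal basis for the uniform distribution on the levels. For nonempty $D\subset V$, consider the $(q-1)^{|D|}$ products $\phi(i)=\prod_{v\in D}\psi_{b_v}(i_v)$. Let $\delta_D$ be the average of their defects, and let $\delta^{(r)}$ be the average of $\delta_D$ over $|D|=r$. Note that $\delta^{(1)}=0$.

Each such product satisfies $\mathbf E\,\phi(X^1)\phi(X^2)=\lambda(1-\delta(\phi))$. Moreover,
$$R(i,i')=\frac1{n(q-1)}\sum_{v\in V}\sum_{b=1}^{q-1}\psi_b(i_v)\psi_b(i'_v).$$
Expanding the $r$-th power and discarding the terms with a repeated variable, we obtain
$$\mathbf E\,R_{12}^r=\lambda\,(1-\delta^{(r)})+O(1/n). \tag{3.1}$$

Let $\varepsilon_N(D)$ be the maximum of $|\mathbf E[\phi(X^{N+1})\mid\mathcal F_N]-\Lambda_N\phi|$ over the functions $\phi$ of $i_D$ with $|\phi|\le1$. The coefficients of such a function in the product basis are at most $1$ in absolute value. Proposition 3.1 therefore gives
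$$\mathbf E\,\varepsilon_N(D)\le\sum_{\emptyset\ne B\subset D}(q-1)^{|B|}\sqrt{\delta_B}. \tag{3.2}$$

## 4 Two-valued variables and the urn rule in degree two

This section concerns the object which will arise as the limit of the empirical distribution of the $n$ columns $(X_v^l)_{l\ge1}$, once the levels have been dichotomized.

Fix $a\ge1$. Let $\nu$ be a random probability measure on $\{a,-1/a\}^{\mathbb N}$ whose law is invariant under finite permutations of the coordinates $x_1,x_2,\dots$. Let $\mathcal G_N$ be the $\sigma$-field generated by the marginal $\nu_N$ on the first $N$ coordinates. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\nu)$, and $\nu(\cdot)$, $\nu(\cdot\mid\cdot)$ for expectations and conditional expectations under $\nu$.

A *test of level $N$* is a linear combination of the maps $z\mapsto\langle g,z\rangle$ and $z\mapsto\langle g,z\rangle\langle h,z\rangle$, where $g$ and $h$ are functions of $x_1,\dots,x_N$.

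**Theorem 4.1.** *Suppose that, for every $N\ge0$ and every test $F$ of level $N$,*
$$\mathbf E[F(x_{N+1})\mid\mathcal G_N]=\frac1{\alpha+N}\sum_{l\le N}F(x_l). \tag{4.1}$$
*Then $\langle x_1,x_2\rangle\in\{0,1\}$ almost surely.*

The theorem follows at once from the next two lemmas. The first derives two almost sure properties of the set $\mathcal X=\{x_1,x_2,\dots\}\subset L^2(\nu)$. The second is deterministic.

**Lemma 4.1.** *Under (4.1), the following properties hold almost surely.*

**(L)** *For every $z\in\mathcal X$ and every finite $A\subset\mathcal X$, the conditional expectation $\nu(z\mid A)$ lies in the linear span of $A$. In particular $\nu(z)=0$.*

**(S)** *Let $y_1,\dots,y_N\in\mathcal X$ be linearly independent and write $\nu(z\mid y_1,\dots,y_N)=\sum_jc_j(z)y_j$. Then each of the functions $c_j(1-c_j)$ and $c_jc_l$, $j\ne l$, either vanishes on $\mathcal X$ or takes both signs on $\mathcal X$.*

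**Proof.** The tests of level $N$ form a finite-dimensional space, so (4.1) extends to tests with bounded $\mathcal G_N$-measurable coefficients. Only the signs of the tests will matter below. We can therefore always divide by a positive $\mathcal G_N$-measurable number and assume that the coefficients are bounded and that $|F|\le1$ on $\mathcal X$.

Let $g$ be the indicator of a value of $(x_1,\dots,x_N)$, and let $g'$ be $g$ minus its orthogonal projection on the span of $x_1,\dots,x_N$. The test $\langle g',z\rangle^2$ is nonnegative and vanishes at $x_1,\dots,x_N$. By (4.1), $\langle g',x_{N+1}\rangle=0$ almost surely. As this holds for all such $g$, the function $\nu(x_{N+1}\mid x_1,\dots,x_N)$ is linear. Permutation invariance gives (L).

Next, let $F$ be a test of level $N$ vanishing at $x_1,\dots,x_N$. Put $Z_j=F(x_{N+j})$ and $\alpha'=\alpha+N$. The sequence $(Z_j)$ is exchangeable, and (4.1) at level $N+j$ gives
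$$\mathbf E[Z_{j+1}\mid Z_1,\dots,Z_j]=\frac{Z_1+\dots+Z_j}{\alpha'+j}.$$
Let $Q$ be its de Finetti measure. Put $t=Q([0,1])$ and $e^\pm=\int z^\pm\,Q(dz)$, so that $e^+\le1$ and $e^-\le1-t$. Integrating the last identity over $\{Z_1\ge0,\dots,Z_j\ge0\}$ gives
$$(\alpha'+j)\,\mathbf E[t^j(e^+-e^-)]=j\,\mathbf E[t^{j-1}e^+].$$
Consequently
$$\alpha'\,\mathbf E[t^je^+]=j\,\mathbf E[t^{j-1}(1-t)e^+]+(\alpha'+j)\,\mathbf E[t^je^-]\le(\alpha'+2j)\,\mathbf E[t^{j-1}(1-t)].$$
Since $jt^{j-1}(1-t)\le1$, the right side tends to $0$ as $j\to\infty$ by dominated convergence. Thus $e^+=0$ almost surely on $\{t=1\}$. In other words, almost surely, if some $Z_j$ is positive then some $Z_j$ is negative. The same holds for $-F$.

When $y_j=x_j$ for $j\le N$, the functions in (S) are tests of level $N$ vanishing at $x_1,\dots,x_N$. We define them to be zero on the event that these vectors are dependent. Permutation invariance now gives (S). $\Box$

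**Lemma 4.2.** *Let $\mathcal X$ be a set of random variables with values in $\{a,-1/a\}$ which satisfies (L) and (S). Then any two elements of $\mathcal X$ are equal or orthogonal.*

**Proof.** Each $x\in\mathcal X$ is centred and satisfies $x^2=1+sx$ with $s=a-1/a$. It therefore has norm $1$.

*The case $a>1$.* Let $x,y,z\in\mathcal X$ and put $r_1=\langle x,y\rangle$, $r_2=\langle x,z\rangle$, $r_3=\langle y,z\rangle$. None of these equals $-1$, since the set $\{a,-1/a\}$ is not symmetric. Write $\nu(z\mid x,y)=\beta x+\gamma y$. Then $r_2+r_3=(\beta+\gamma)(1+r_1)$, and
$$\nu(xyz)=\beta\,\nu(x^2y)+\gamma\,\nu(xy^2)=s\,\frac{r_1(r_2+r_3)}{1+r_1}.$$
The left side is symmetric in $x,y,z$, and $s\ne0$. Equating the three resulting expressions yields
$$(r_1-r_2)(r_3-r_1r_2)=0,\qquad(r_1-r_3)(r_2-r_1r_3)=0.$$

Suppose that $\langle x,\cdot\rangle$ takes a value outside $\{0,1\}$ on $\mathcal X$. By (S) with $N=1$, we can choose $y$ and $z$ with $0<r_1<1$ and $r_2<0$. The first equation gives $r_3=r_1r_2<0$. The second then gives $r_2=r_1^2r_2$, which is impossible.

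*The case $a=1$.* For finite $A\subset\mathcal X$, write $z_A=z-\nu(z\mid A)$. By (L), this is also the residual of the linear regression of $z$ on $A$. If $z_A\ne0$, then (L) gives, for every $w\in\mathcal X$,
$$\nu(w_A\mid A,z)=b\,z_A,\qquad\text{hence}\qquad\nu(z_Aw_A\mid A)=b\,\mathrm{Var}(z\mid A), \tag{4.2}$$
where $b=\langle z_A,w_A\rangle/\|z_A\|^2$. Exchanging $z$ and $w$, we see that if $\langle z_A,w_A\rangle\ne0$, then $\mathrm{Var}(z\mid A)$ is a positive constant multiple of $\mathrm{Var}(w\mid A)$.

Let $x,y\in\mathcal X$ be linearly independent, so that $xy$ is not constant. If $\nu(z\mid x,y)=\beta x+\gamma y$, then
$$\mathrm{Var}(z\mid x,y)=1-\beta^2-\gamma^2-2\beta\gamma\,xy. \tag{4.3}$$
Denote by $\epsilon_{xy}(z)\in\{-1,0,1\}$ the sign of $\beta\gamma$. The previous observation shows that
$$\langle z_{\{x,y\}},w_{\{x,y\}}\rangle\ne0\quad\Longrightarrow\quad\epsilon_{xy}(z)=\epsilon_{xy}(w). \tag{4.4}$$

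We prove in Steps 1 and 2 that $\epsilon_{xy}$ vanishes on $\mathcal X$, and we conclude in Step 3.

**Step 1.** Suppose that $\epsilon_{xy}$ does not vanish. By (S), there are $z,w\in\mathcal X$ whose residuals
$$\tilde z=z-\beta x-\gamma y,\qquad\tilde w=w-\beta'x-\gamma'y$$
have $\beta\gamma>0>\beta'\gamma'$. We show that $\epsilon_{zw}(x)\ne\epsilon_{zw}(y)$.

The two residuals are nonzero by (4.3) and orthogonal by (4.4). So $x,y,z,w$ form a basis of a four-dimensional space $H$. Put $\rho=\langle x,y\rangle$, $\sigma=\|\tilde z\|^2$ and $\sigma'=\|\tilde w\|^2$. The first two vectors of the dual basis are
$$x^*=\frac{x-\rho y}{1-\rho^2}-\frac\beta\sigma\tilde z-\frac{\beta'}{\sigma'}\tilde w,\qquad y^*=\frac{y-\rho x}{1-\rho^2}-\frac\gamma\sigma\tilde z-\frac{\gamma'}{\sigma'}\tilde w.$$
In the basis $x,y,z,w$, the coefficient of $y$ in $x^*$ and the coefficient of $x$ in $y^*$ both equal
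$$\kappa=-\frac\rho{1-\rho^2}+\frac{\beta\gamma}\sigma+\frac{\beta'\gamma'}{\sigma'}.$$

The vector $y^*$ is a multiple of $y_{\{x,z,w\}}$. It is therefore orthogonal to every function of $x,z,w$, and in particular to $xzw$. We compute this inner product term by term.

By (4.2), $\nu(zw\mid x,y)=(\beta x+\gamma y)(\beta'x+\gamma'y)$. Hence
$$\Big\langle\frac{y-\rho x}{1-\rho^2},\,xzw\Big\rangle=\beta\gamma'+\gamma\beta'.$$
By (4.2) again, $\nu(w\mid x,y,z)=\beta'x+\gamma'y$. By (4.3), $\mathrm{Var}(z\mid x,y)=\sigma-2\beta\gamma(xy-\rho)$. Hence
$$\langle\tilde z,xzw\rangle=\nu\big(\mathrm{Var}(z\mid x,y)\,(\beta'+\gamma'xy)\big)=\sigma(\beta'+\gamma'\rho)-2\beta\gamma\gamma'(1-\rho^2).$$
In the same way,
$$\langle\tilde w,xzw\rangle=\sigma'(\beta+\gamma\rho)-2\beta'\gamma'\gamma(1-\rho^2).$$
Combining the three terms, we find
$$0=\langle y^*,xzw\rangle=2\gamma\gamma'(1-\rho^2)\,\kappa.$$

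Thus $\kappa=0$. It follows that $x^*$ and $y^*$ are nonzero multiples of $x_{\{z,w\}}$ and $y_{\{z,w\}}$. Reading off their coefficients on $z$ and $w$, we see that $\epsilon_{zw}(x)$ is the sign of $\beta\beta'$ and that $\epsilon_{zw}(y)$ is the sign of $\gamma\gamma'$. These signs are opposite.

**Step 2.** We derive a contradiction. The coefficients of the regression of $w$ on $x,y,z$ are $(\beta',\gamma',0)$, with $\beta'\gamma'<0$. By (S), there is $u\in\mathcal X$ such that
$$\nu(u\mid x,y,z)=c_1x+c_2y+c_3z,\qquad c_1c_2>0.$$
We have $\epsilon_{xy}(u)=1$. This is clear if $c_3=0$. Otherwise it follows from (4.4), because $\langle u_{\{x,y\}},\tilde z\rangle=c_3\sigma\ne0$.

By (4.4), $u$ is then orthogonal to $\tilde w$, so its projection on $H$ is $c_1x+c_2y+c_3z$. Consequently $\langle u,x^*\rangle=c_1\ne0$ and $\langle u,y^*\rangle=c_2\ne0$. Thus $u_{\{z,w\}}$ is orthogonal neither to $x_{\{z,w\}}$ nor to $y_{\{z,w\}}$. Applying (4.4) with the pair $z,w$ in place of $x,y$ gives $\epsilon_{zw}(x)=\epsilon_{zw}(u)=\epsilon_{zw}(y)$, contrary to Step 1.

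**Step 3.** We now know that every regression on two linearly independent elements of $\mathcal X$ has a zero coefficient. Suppose that $\rho=\langle x,y\rangle\notin\{-1,0,1\}$, and let $z\in\mathcal X$.

If $z$ is in the span of $x$ and $y$, then $z$ is $\pm x$ or $\pm y$. Otherwise let $W$ be the inverse of the Gram matrix of $x,y,z$. The coefficients of the regression of one of these vectors on the other two are the numbers $-W_{jl}/W_{jj}$. So at most one of $W_{12},W_{13},W_{23}$ is nonzero. One of the three vectors is therefore orthogonal to the other two, and it must be $z$.

In the regression on $x,y$, the coefficients $c_1,c_2$ thus take their values in $\{-1,0,1\}$. Then $c_j(1-c_j)\le0$, and (S) shows that neither $-x$ nor $-y$ belongs to $\mathcal X$. It follows that $c=\langle x,\cdot\rangle$ takes no values other than $0$, $1$ and $\rho$. So $c(1-c)$ takes exactly one nonzero value, contrary to (S).

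All inner products therefore lie in $\{-1,0,1\}$. A last application of (S) with $N=1$ excludes $-1$. $\Box$

## 5 The limiting behaviour of the prior

### 5.1 A criterion for the Dirichlet limit

**Theorem 5.1.** *For any sequence of hierarchical models, the following are equivalent.*

1. *For every $r$, most $r$-way margins are asymptotically Dirichlet.*
2. *Most two-way margins are asymptotically Dirichlet.*
3. *$\mathbf ER_{12}^2\to1/(1+\alpha)$.*
4. *For every $N$, the matrix $(R_{jl})_{j,l\le N}$ converges in law to the matrix whose $(j,l)$ entry is $1$ if $j$ and $l$ are in the same block of the Ewens partition, and $0$ otherwise.*

When these conditions hold, we say that the prior *has a Dirichlet limit*. By (3.1), the limit in condition 3 is the largest possible one.

**Proof.** That 1 implies 2 is trivial.

*2 implies 3.* For $|D|=2$ we have $\delta_D=\mathbf E\,\Phi(p_D)$ for a fixed quadratic polynomial $\Phi$. Its integral under $\mathrm{Dir}_2$ is zero, because all defects vanish in a saturated model. So $\delta^{(2)}\to0$, and (3.1) gives condition 3.

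*3 implies 4.* By (3.1), $\delta^{(2)}\to0$. Fix a level $c$ and put
$$\psi^c(b)=\frac{q\,\mathbf 1\{b=c\}-1}{\sqrt{q-1}}.$$
This function has uniform mean $0$ and variance $1$. Its values are $a=\sqrt{q-1}$ and $-1/a$. Let $\nu^{(n)}$ be the empirical distribution of the $n$ sequences $(\psi^c(X^l_v))_{l\ge1}$, $v\in V$. It is a random element of a compact metric space, and its law is invariant under finite permutations of the coordinates. Let $\nu$ be any subsequential limit in law. We check that $\nu$ satisfies (4.1).

Take $F(z)=\langle g,z\rangle\langle h,z\rangle$, of level $N$. Under $\nu^{(n)}$ we have $F(x_l)=\phi(X^l)$, where
$$\phi(i)=n^{-2}\sum_{u,v}g_uh_v\,\psi^c(i_u)\psi^c(i_v)$$
and the $g_u,h_v$ are bounded and $\mathcal F_N$-measurable. Here $\bar\phi=O(1/n)$. The error in the urn rule for $\phi$ is at most a constant times $n^{-2}\sum_{u\ne v}\varepsilon_N(\{u,v\})$, which tends to $0$ in $L^1$ by (3.2). For $F(z)=\langle g,z\rangle$ the urn rule is exact.

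In both cases, for every continuous function $\Phi$ of the first $N$-dimensional marginal,
$$\mathbf E\Big[\Phi(\nu_N^{(n)})\Big(F(x_{N+1})-\frac1{\alpha+N}\sum_{l\le N}F(x_l)\Big)\Big]\to0.$$
The integrand is a continuous function of $\nu^{(n)}$. This proves (4.1) for $\nu$.

By Theorem 4.1, the distance from
$$R^c_{12}=n^{-1}\sum_v\psi^c(X_v^1)\psi^c(X_v^2)$$
to $\{0,1\}$ tends to $0$ in probability. Since $R_{12}=q^{-1}\sum_cR^c_{12}$, the negative part of $R_{12}$ tends to $0$ in $L^1$. As $R_{12}\le1$ and $\mathbf E[R_{12}(1-R_{12})]\to0$, it follows that $\mathbf E|R_{12}(1-R_{12})|\to0$.

Call two cells *close* if their overlap exceeds $1/2$. We have proved that
$$R_{jl}-\mathbf 1\{X^j\text{ and }X^l\text{ are close}\}\to0\quad\text{in }L^1. \tag{5.1}$$
Since $1-R$ is a distance, closeness is an equivalence relation on any fixed number of observations with probability tending to $1$. The urn rule for $R(X^j,\cdot)$ and (5.1) give, for $j\le N$,
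$$\mathbf P(X^{N+1}\text{ is close to }X^j\mid\mathcal F_N)=\frac{\#\{l\le N:X^l\text{ is close to }X^j\}}{\alpha+N}+o(1)$$
in $L^1$. By induction on $N$, the partition defined by closeness converges in law to the Ewens partition. Together with (5.1), this gives condition 4.

*4 implies 1.* We have $\mathbf ER_{12}^r\to\lambda$, hence $\delta^{(r)}\to0$, for every $r$. Replace the transition probabilities of $(X^1_D,\dots,X^N_D)$ by those of the Pólya urn one at a time, starting from the last. This shows that the $\ell^1$ distance between the two laws is at most $\sum_{l<N}\mathbf E\,\varepsilon_l(D)$. By (3.2), the average of this bound over $|D|=r$ tends to $0$.

The probabilities of the values of $(X^1_D,\dots,X^N_D)$ are the moments of order $N$ of $p_D$. Definition 2.1 is thus satisfied for polynomials, and by uniform approximation for all continuous functions. $\Box$

### 5.2 Conditions on the interaction graph

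For a set $\mathcal E$ of edges and $A\subset V$, let $e(A)$ be the number of edges of $\mathcal E$ contained in $A$.

**Theorem 5.2.**

1. *The prior has a Dirichlet limit if $G$ contains a nonempty set $\mathcal E$ of edges such that*
$$\max_{A\subset V}\Big(\frac{e(A)}{|\mathcal E|}-\frac{|A|^2}{n^2}\Big)\longrightarrow0. \tag{5.2}$$
2. *If the prior has a Dirichlet limit then, for every $\Delta$, the proportion of vertices of $G$ with degree at most $\Delta$ tends to $0$. In particular $|J|/n\to\infty$.*

**Corollary 5.1.** *Let $G$ be chosen uniformly among the graphs with $n$ vertices and $M_n$ edges, and take any hierarchical model with interaction graph $G$. Almost surely, the prior has a Dirichlet limit if and only if $M_n/n\to\infty$.*

Necessity is part 2 of the theorem. For sufficiency, let $\mathcal E$ be the set of all edges. Then $e(A)$ is hypergeometric with mean at most $M_n|A|^2/n^2$. By Hoeffding's inequality [9], it exceeds its mean by $tM_n$ with probability at most $e^{-2M_nt^2}$. The maximum in (5.2) therefore exceeds $\sqrt{n/M_n}$ with probability at most $2^ne^{-2n}$, and the Borel–Cantelli lemma applies.

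*Examples.* Condition (5.2) holds for the complete graph and for the complete bipartite graph with equal sides. It also holds for $\Delta$-regular graphs whose second largest adjacency eigenvalue $\mu_2$ satisfies $\mu_2^+=o(\Delta)$, since $2e(A)\le\Delta|A|^2/n+\mu_2^+|A|$.

Large degrees alone are not enough. For two disjoint complete graphs of equal size, the prior is a product, and $R_{12}$ converges in law to the average of two independent Bernoulli variables.

**Proof of Theorem 5.2.** For part 1, let $A=\{v:X^1_v=X^2_v\}$, so that $|A|/n=q^{-1}+(1-q^{-1})R_{12}$. By the urn rule, each edge of $G$ is contained in $A$ with probability $\lambda+(1-\lambda)q^{-2}$. Hence (5.2) gives
$$\liminf\,\mathbf E\big(q^{-1}+(1-q^{-1})R_{12}\big)^2\ge\lambda+(1-\lambda)q^{-2}.$$
Since $\mathbf ER_{12}=\lambda$, this says that $\liminf\mathbf ER_{12}^2\ge\lambda$. Together with (3.1), it gives condition 3 of Theorem 5.1.

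For part 2, let $v$ have degree at most $\Delta$. Let $T\phi$ be $\phi$ minus its uniform average over the coordinate $i_v$. The map $T$ is a projection of $\Omega_{\mathcal D}$ which annihilates the constants. The functions in its range depend only on the coordinates at $v$ and its neighbours. So $T$ induces on $\Omega_{\mathcal D}/\mathbb R\cong\mathbb R^J$ a linear map of trace at most $q^{\Delta+1}$.

The divergence of the vector field $e^{-\alpha U(\theta)}\,T\theta$ integrates to zero. Since $T\log p$ has uniform average zero, this gives
$$\mathbf E\,(T\log p)(X^2)=\mathbf E\langle\nabla U,T\theta\rangle=\frac{\mathrm{trace}\,T}\alpha\le\frac{q^{\Delta+1}}\alpha. \tag{5.3}$$
Let $(\pi_c)$ be the conditional law of $X_v^2$ given $\theta$, $X^1$ and the other coordinates of $X^2$. The left side of (5.3) equals $\mathbf E\sum_c(\pi_c-q^{-1})\log\pi_c$. The entropy of $(\pi_c)$ is at most $\log q$, so
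$$\mathbf E\big[-\log\min_c\pi_c\big]\le q^{\Delta+2}/\alpha+q\log q.$$
By Markov's inequality, there is $\eta>0$, depending only on $q,\Delta,\alpha$, such that $\mathbf P(\min_c\pi_c<\eta)\le\lambda/4$.

Now assume a Dirichlet limit. Consider the event that $X^2$ is close to $X^1$ whatever value is given to $X^2_v$. This event does not depend on $X^2_v$. For large $n$ it contains $\{R_{12}>3/4\}$, and so has probability at least $\lambda/2$. Therefore
$$\mathbf P(R_{12}>1/2,\ X_v^1\ne X_v^2)\ge\eta\lambda/4.$$
The average of the left side over all $v\in V$ is $(1-q^{-1})\,\mathbf E[(1-R_{12})\mathbf 1\{R_{12}>1/2\}]$, which tends to $0$. This proves the assertion about degrees. The last assertion follows because $|J|$ is at least the number of edges. $\Box$

## 6 The face containing the data

Theorem 5.1 allows close observations to differ in $o(n)$ variables, whereas $k$ is sensitive to a single difference. Three-factor interactions remove these differences.

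**Theorem 6.1.** *Suppose that $\mathcal D$ contains all three-element subsets of $V$.*

1. *For every $N$, the partition of $\{1,\dots,N\}$ defined by $X^j=X^l$ converges in law to the Ewens partition. The cell probabilities, arranged in decreasing order, converge to $\mathrm{PD}(\alpha)$ in the sense of finite-dimensional distributions.*
2. *With probability tending to $1$, the smallest face of $\overline C$ containing the data is the simplex whose vertices are the distinct points among $f_{X^1},\dots,f_{X^N}$. The law of its dimension $k$ converges to (1.2).*

**Corollary 6.1.** *Let $B_{1,2}$ be the Bayes factor of such a model against the saturated model, and fix a partition of $\{1,\dots,N\}$. For every $\alpha>0$, the arithmetic mean of $B_{1,2}$ over all samples whose ties form this partition tends to $1$.*

Indeed, these samples are equally likely under the saturated model. The mean of $B_{1,2}$ is therefore the ratio of the probabilities of the partition under the two models, and both have the same positive limit. In this averaged sense the saturated model pays no penalty for its $q^n-1$ parameters, even against a model with $O(n^3)$ parameters.

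**Proof of Theorem 6.1.** The graph $G$ is complete, so the prior has a Dirichlet limit and (5.1) holds. Let $\chi$ be the indicator of the cells close to $X^1$.

Let $h$ be an $\mathcal F_N$-measurable sum of functions of at most two variables, with $|h|\le1$. Then $R(X^1,\cdot)\,h$ belongs to $\Omega_{\mathcal D}$, and its uniform average is at most $n^{-1/2}$ in absolute value. The urn rule and (5.1) give
$$\mathbf E[(\chi h)(X^{N+1})\mid\mathcal F_N]=\frac1{\alpha+N}\sum_{l\le N}(\chi h)(X^l)+o(1)\quad\text{in }L^1. \tag{6.1}$$

**Step 1.** We bound the distance between close observations. The function $d(X^1,\cdot)R(X^1,\cdot)^2$ belongs to $\Omega_{\mathcal D}$, vanishes at $X^1$, and has uniform average at most $1$. By the urn rule,
$$\mathbf E\big[d(X^1,X^2)\,\chi(X^2)\big]\le4. \tag{6.2}$$

**Step 2.** We show that the probability that $X^1,X^2,X^3$ are distinct and pairwise close tends to $0$.

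Let $S_{jl}$ be the set of variables at which $X^j$ and $X^l$ differ. Put
$$h(i)=|S_{12}|^{-2}\sum_{u,v\in S_{12}}\mathbf 1\{i_u\ne X_u^1\}\,\mathbf 1\{i_v\ne X_v^2\},$$
with $h=0$ if $S_{12}$ is empty. This function vanishes at $X^1$ and $X^2$, so (6.1) gives $\mathbf E(\chi h)(X^3)\to0$. Moreover $h(i)\ge|S_{12}|^{-2}$ unless $i$ coincides on $S_{12}$ with $X^1$ or with $X^2$.

In view of (6.2), the following therefore holds with probability tending to $1$: if the three observations are pairwise close, then $X^3$ coincides on $S_{12}$ with $X^1$ or with $X^2$. By exchangeability, the same is true for every ordering of the three observations.

Three distinct cells cannot have this property in every ordering. Suppose, for instance, that $X^3$ coincides with $X^2$ on $S_{12}$. Then $S_{13}$ is the disjoint union of the nonempty sets $S_{12}$ and $S_{23}$. On this union, $X^2$ coincides neither with $X^1$ nor with $X^3$.

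**Step 3.** We show that close observations are equal with probability tending to $1$.

For $l\ge2$, let $Z_l$ be the indicator that $X^l$ is close to $X^1$ but different from it. Let
$$A_N=\{Z_2=1,\ Z_3=\dots=Z_N=0\}.$$
On $A_N$, let $u$ be the first element of $S_{12}$ and put $h(i)=\mathbf 1\{i_u=X^2_u\}$. Put $h=0$ outside $A_N$.

On $A_N$ we have $\sum_{l\le N}(\chi h)(X^l)=1$. By Step 2, we also have $(\chi h)(X^{N+1})=Z_{N+1}$ on $A_N$, except on an event of vanishing probability. Hence (6.1) gives
$$\mathbf P(A_{N+1})=\Big(1-\frac1{\alpha+N}\Big)\mathbf P(A_N)+o(1),$$
and by induction
$$\mathbf P(A_N)=\frac{\alpha+1}{\alpha+N-1}\,\mathbf P(Z_2=1)+o(1).$$
By exchangeability, $\mathbf P(A_N)$ is also the probability that $N$ is the first index with $Z_N=1$. These probabilities sum to at most $1$. Thus, for every $M$,
$$\limsup_{n\to\infty}\mathbf P(Z_2=1)\ \sum_{N=2}^M\frac{\alpha+1}{\alpha+N-1}\le1.$$
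Letting $M\to\infty$, we get $\mathbf P(Z_2=1)\to0$.

The partition by exact ties therefore converges in law to the Ewens partition. Its block frequencies are the $p(i)$. Convergence in law of exchangeable partitions is equivalent to finite-dimensional convergence of their ranked frequencies [16, Theorem 2.3]. This proves part 1.

**Step 4.** We identify the face. Let $i^1,\dots,i^K$ be the distinct cells among $X^1,\dots,X^N$. The column $(X^1_v,\dots,X_v^N)$ of a variable is constant on the blocks of ties, and so has $q^K$ possible values. Let $\omega_b$ be the proportion of variables whose column is $b$.

For $u\ne v$, the sequence $(X^l_u,X_v^l)_{l\ge1}$ is a Pólya urn by (2.1). By Section 2.3, the columns of $u$ and $v$ are equal with probability $\mathbf Eq^{-K'}$, where $K'$ is the number of blocks of the Ewens partition of $\{1,\dots,N\}$. Summing over the $q^K$ possible columns and using part 1, we get
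$$\mathbf E\sum_b(\omega_b-q^{-K})^2=\mathbf E\sum_b\omega_b^2-\mathbf Eq^{-K}=\mathbf Eq^{-K'}-\mathbf Eq^{-K}+O(1/n)\to0.$$
With probability tending to $1$, every possible column thus occurs. For each $A\subset\{1,\dots,K\}$ we can then choose a variable $v(A)$ such that $i^j_{v(A)}=\mathbf 1\{j\in A\}$ for all $j$.

Let $f_i$ belong to the smallest face containing the data. For every $D\in\mathcal D$, the marginal cell $i_D$ must have been observed. Otherwise its indicator would define an affine function which is nonnegative on $\overline C$, zero on the data and positive at $f_i$. Applying this to sets of at most three variables, we find
$$i_{v(A)}\in\{0,1\},\qquad i_{v(\{1,\dots,K\})}=1,\qquad i_{v(A\cup A')}=i_{v(A)}+i_{v(A')}\ \text{ if }A\cap A'=\emptyset.$$
Hence $i_{v(\{j\})}=1$ for some $j$. Taking $D=\{v(\{j\}),v\}$ then shows that $i_v=i^j_v$ for every $v$, that is, $i=i^j$.

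The face is therefore the convex hull of $f_{i^1},\dots,f_{i^K}$. These points are affinely independent, because the function $\mathbf 1\{i_{v(\{j\})}=1\}\in\Omega_{\mathcal D}$ equals $1$ at $i^j$ and $0$ at the other observed cells. So $k=K-1$, and part 2 follows from part 1. $\Box$

## 7 Conclusion

For large tables and models containing all three-factor interactions, the factor $\alpha^k$ found in [12] is the one in the Ewens sampling formula, and that formula gives the limiting law of $k$ for every $\alpha$. Behind this lies a more general fact. The generalized hyper Dirichlet behaves like a Dirichlet process as soon as its two-factor interactions are well spread over the variables. Any superlinear number of parameters can be enough for this, and a linear number never is. The proofs require neither the normalizing constants nor a list of the facets of $\overline C$.

Our results concern data drawn from the prior predictive distribution, with $\alpha$ and $N$ fixed. We have not exchanged the limits $\alpha\to0$ and $n\to\infty$, and Corollary 6.1 concerns an average of the Bayes factor rather than its individual values. Two further questions remain open. The first is whether Theorem 6.1 holds for the model with all two-factor interactions and no others, where we only know that close observations differ in $o(n)$ variables. The second is to close the gap between the two conditions of Theorem 5.2 for general graphs.
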